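# Work-Optimal Speculative Decoding via Random Draft Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding saves serial calls to a large model and pays with work on rejected tokens. We determine the smallest possible payment when the drafter is accurate. Let $D$ be the per-token KL divergence from target to drafter. To produce $S$ tokens per call, the original algorithm needs relative extra work $\Omega(S\sqrt D)$ in the worst case. Block verification, and every other verifier that is lossless given the shape of the draft, needs $\Omega(\sqrt{SD})$. We show that drawing the draft length at random, and accounting for this randomness in block verification, lowers the extra work to $(1+o(1))SD$ as $S\to\infty$ and $SD\to0$. The output distribution stays exact. We also prove that no exact decoder has a better constant, even with adaptive draft trees and memory across calls. For a fixed drafter cost $c$, the optimal worst-case walltime per token is therefore $c+(2+o(1))\sqrt{c(1-c)D}$ as $D\to0$. Block verification needs $c+\Omega(D^{1/3})$, and the original algorithm needs $c+\Omega(D^{1/4})$.

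## 1. Introduction

In speculative decoding (Leviathan et al., 2023; Chen et al., 2023), a cheap model drafts $\gamma$ tokens and the target model checks them in one call. Suppose tokens are accepted independently with probability $\alpha$, and a drafter step costs a fraction $c$ of a target call. The main theorem of Leviathan et al. (2023, Theorem 3.8) then gives the speedup

$$\frac{1-\alpha^{\gamma+1}}{(1-\alpha)(\gamma c+1)}. \tag{1}$$

Here $1-\alpha$ is the total variation distance between the two models. It can be of order $\sqrt D$ when their KL divergence is only $D$.

Block verification (Sun et al., 2025) improves on this by judging a draft as a whole, and it is an optimal verifier for each fixed $\gamma$. A square root remains, however. The laws of the first $i$ tokens under the two models can be at distance of order $\sqrt{iD}$. An iteration that always drafts these tokens, and is lossless, must reject them at least that often.

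This obstruction depends on the tokens always being drafted. Suppose drafting stops before each token with probability $1-\lambda$. The probability of drafting any given string of length $i$ then shrinks by the factor $\lambda^i$. Over a long draft this slack grows linearly in $i$, while the discrepancy between the models grows like $\sqrt i$. A verifier that uses the slack can make most of its corrections at places where the draft was ending anyway.

We prove that with a geometric draft length of mean $\gamma$, the speedup on long generations is at least

$$\frac{\gamma+1}{\bigl(1+\gamma(1-\rho)\bigr)(\gamma c+1)},\qquad\text{where }\rho\ge\max\{\alpha,\ e^{-D}-o(1)\}. \tag{2}$$

This holds for every pair of models, with no independence assumption. We then show that (2) is optimal for accurate drafters, down to the constant in the overhead. Table 1 compares the methods.

**Table 1.** Worst-case overheads at per-token divergence $D$, on long generations. In the middle column $S\to\infty$ and $SD\to0$. In the right column $c$ is fixed and $D\to0$.

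| Decoder | Extra target work at $S$ tokens per call | Walltime per token, minus $c$ |
|---|---|---|
| Leviathan et al. (2023) | $\Omega(\min\{1,S\sqrt D\})$ | $\Omega(D^{1/4})$ |
| Block verification, or any fixed-shape tree | $\Omega(\sqrt{SD})$ | $\Omega(D^{1/3})$ |
| **Algorithm 1** | $\le(1+o(1))SD$ | $\le(2+o(1))\sqrt{c(1-c)D}$ |
| **Every exact decoder** | $\ge(1-o(1))SD$ | $\ge(2-o(1))\sqrt{c(1-c)D}$ |

The algorithm combines two existing ideas: block verification and the randomised drafting of Toner et al. (2025). Our contributions are (1) the guarantee (2) for this combination, (2) a matching lower bound for all exact decoders, and (3) a proof that drafts of fixed shape cannot reach the optimal order.

## 2. Decoding with Random Draft Lengths

### 2.1 Overview

The target $M_p$ and the drafter $M_q$ share a finite vocabulary of at least two tokens. Strings are written relative to a fixed prompt. The next-token distributions after a string $v$ are $p(\cdot\mid v)$ and $q(\cdot\mid v)$. We write $p(v)$ and $q(v)$ for the probabilities that the models' outputs begin with $v$. The task is to sample $N$ tokens from $p$. Logarithms are natural, and $z_+=\max\{z,0\}$.

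Fix a real $\gamma>0$ and put $\lambda=\gamma/(\gamma+1)$. Each iteration drafts $G$ tokens, where $\Pr(G\ge i)=\lambda^i$ and hence $E(G)=\gamma$. It then makes one target call and emits a *block*, which is a prefix of the draft followed by one more token. We iterate until $N$ tokens have been emitted and discard any excess.

### 2.2 Cost Model

A target call *scores* a list of strings, returning $p(\cdot\mid v)$ for each listed $v$. Checking $\gamma$ draft tokens scores $\gamma+1$ strings. We use the following quantities:

- $R$ is the expected number of calls.
- $Q$ is the expected total number of scored strings.
- $\eta=Q/N-1$ is the *extra work*, relative to standard decoding.

As in (1), a call takes one unit of time and each draft token takes $c\in(0,1)$. A call that scores $k$ strings thus costs $1+c(k-1)$, and the expected walltime is

$$T=(1-c)R+cQ. \tag{3}$$

Standard decoding has $R=Q=T=N$.

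### 2.3 Verification

Algorithm 1 applies the rule of Sun et al. (2025) with $\lambda q$ in place of $q$. It does so at every position, including the one where the draft ends.

> **Algorithm 1: RandomLengthStep**
>
> **Inputs:** $M_p$, $M_q$, *prefix*, $\lambda$.
>
> 1. Draw $G$ with $\Pr(G\ge i)=\lambda^i$. Sample $x_1,\dots,x_G$ from $M_q$, continuing *prefix*.
> 2. For $0\le i\le G$, let $p_{i+1}$ and $q_{i+1}$ be the models' distributions after *prefix* $+[x_1,\dots,x_i]$. Compute $p_1,\dots,p_{G+1}$ in one call, and compute $q_{G+1}$ during that call.
> 3. Set $w_0=1$ and $w_i=\min\Bigl\{1,\dfrac{w_{i-1}p_i(x_i)}{\lambda q_i(x_i)}\Bigr\}$ for $1\le i\le G$.
> 4. For $0\le i\le G$, set $u_i(x)=\bigl(w_ip_{i+1}(x)-\lambda q_{i+1}(x)\bigr)_+$ and $m_i=\sum_xu_i(x)$. Mark $i$ independently with probability $h_i=m_i/(m_i+1-w_i)$.
> 5. Let $n$ be the largest marked index. Sample $t\sim u_n/m_n$.
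> 6. **Return** *prefix* $+[x_1,\dots,x_n,t]$.

Since $m_i\ge w_i-\lambda$, the denominators in step 4 are positive. Index $0$ is always marked, and every marked index has $m_i>0$. So the algorithm is well defined and emits at least one token per call.

The output has law $p$ (Appendix A.1). This holds after averaging over $G$, and it generally fails conditionally on $G$. Section 4.3 shows that giving up the conditional guarantee is what permits the improvement.

## 3. Analysis

### 3.1 Number of Target Calls

We count calls by asking where the block boundaries fall along a given output.

**Definition 3.1.** Let $y$ be a string with $p(y)>0$. Abbreviate $p_i=p(y_i\mid y_{<i})$ and $q_i=q(y_i\mid y_{<i})$. Set $w_0=1$ and

$$w_i=\min\Bigl\{1,\frac{w_{i-1}p_i}{\lambda q_i}\Bigr\},\qquad b_i=\min\Bigl\{1,\frac{\lambda q_i}{w_{i-1}p_i}\Bigr\},$$

with $w_i=1$ if $q_i=0$. Let $\hat w_i$ and $\hat b_i$ be the same quantities with $\lambda$ replaced by $1$.

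All the $w_i$ are positive. The definition gives two facts, which also hold for the hatted quantities with $\lambda=1$:

$$\lambda q_iw_i=w_{i-1}p_ib_i,\qquad\qquad b_i<1\ \Longrightarrow\ w_i=1. \tag{4}$$

**Lemma 3.2.** *The output $Y$ has law $p$. Given $Y=y$, the events "a block ends at position $i$", for $1\le i\le N$, are independent and have probabilities $1-b_i$.*

The proof is in Appendix A.1.

**Definition 3.3.** The *block acceptance rate* is $\rho=\frac1N\sum_{i=1}^NE_{Y\sim p}(\hat b_i)$.

The rate $\rho$ does not depend on $\gamma$. It can be estimated by running both models on text sampled from the target. The next lemma relates it to every choice of $\gamma$.

**Lemma 3.4.** *For every $y$ of length $N$ with $p(y)>0$, we have $\sum_{i=1}^Nb_i\ge\lambda\sum_{i=1}^N\hat b_i$.*

*Proof.* By induction $w_i\ge\hat w_i$, so $z_i=w_i/\hat w_i\ge1$. We claim that

$$b_i-\lambda\hat b_i\ \ge\ \lambda\log(z_i/z_{i-1}). \tag{5}$$

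If $q_i=0$, the left side is $0$ and $z_i=1$, so (5) holds.

Otherwise put $s=z_i/z_{i-1}$. By (4), $s=b_i/(\lambda\hat b_i)$, so the left side of (5) is $\lambda\hat b_i(s-1)$. If $\hat b_i=1$, use $s-1\ge\log s$. If $\hat b_i<1$, then $\hat w_i=1$, so $z_i=1$ and $s\le1$. In that case $\hat b_i(s-1)\ge s-1\ge\log s$.

Summing (5) over $i$ leaves $\lambda\log z_N\ge0$ on the right. ∎

**Theorem 3.5.** *For all $p,q,N$ and $\gamma>0$, Algorithm 1 satisfies*

$$R\le1+N\,\frac{1+\gamma(1-\rho)}{\gamma+1},\qquad Q=(\gamma+1)R.$$

*Proof.* The number of calls is one more than the number of blocks ending before position $N$. By Lemmas 3.2 and 3.4,

$$R\le1+\sum_{i=1}^NE(1-b_i)\le1+N(1-\lambda\rho),$$

which is the first claim. An iteration scores $G+1$ strings, and its $G$ is independent of the event that the iteration is run. Summing over iterations gives the second claim. ∎

### 3.2 Bounding $\rho$

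**Definition 3.6.** For $Y\sim p$ of length $N$, let

$$\alpha=\frac1N\sum_{i=1}^NE\sum_x\min\{p(x\mid Y_{<i}),\,q(x\mid Y_{<i})\}.$$

For $0<D<\infty$, call the pair $(p,q)$ *$D$-close* if $E\log\bigl(p(Y)/q(Y)\bigr)\le ND$.

**Theorem 3.7.** *Every pair has $\rho\ge\alpha$. Every $D$-close pair also has*

$$\rho\ge e^{-D}(N+1)^{-1/N},\qquad\text{and hence}\qquad1-\rho\le D+\frac{\log(N+1)}N.$$

*Proof.* Since $\hat w_{i-1}\le1$, we have $\hat b_i\ge\min\{1,q_i/p_i\}$. Taking expectations gives $\rho\ge\alpha$.

For a $D$-close pair, all $q_i$ are positive almost surely. Multiplying the identities (4) gives $\prod_i\hat b_i=\hat w_N\,q(Y)/p(Y)$. Moreover,

$$\frac1{\hat w_i}\le1+\frac1{\hat w_{i-1}}\cdot\frac{q_i}{p_i},\qquad E\Bigl(\frac{q_i}{p_i}\Bigm|Y_{<i}\Bigr)\le1,$$

so $E(1/\hat w_N)\le N+1$. Two applications of Jensen's inequality now give

$$\log\rho\ge\frac1N\sum_iE\log\hat b_i\ge-D-\frac1NE\log\frac1{\hat w_N}\ge-D-\frac{\log(N+1)}N.\qquad∎$$

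### 3.3 Walltime Improvement

**Theorem 3.8.** *For all $p,q,N$ and $\gamma>0$, the expected walltime of Algorithm 1 satisfies*

$$T\le(\gamma c+1)\Bigl(1+N\,\frac{1+\gamma(1-\rho)}{\gamma+1}\Bigr).$$

*Proof.* Substituting $Q=(\gamma+1)R$ in (3) gives $T=(\gamma c+1)R$. Now apply Theorem 3.5. ∎

Together with Theorem 3.7, this proves (2).

Algorithm 1 evaluates the drafter once more than the standard algorithm does, to obtain $q_{G+1}$. This step overlaps with the slower target call. If it is run serially, the factor $\gamma c+1$ becomes $\gamma c+c+1$. The walltime entry in Table 1 then becomes $(2+o(1))\sqrt{cD}$, with the same exponent.

### 3.4 Number of Arithmetic Operations

**Corollary 3.9.** *The extra work of Algorithm 1 satisfies $\eta\le\gamma(1-\rho)+(\gamma+1)/N$. If a drafter step uses $\hat c$ times the operations of scoring one string, the total number of operations grows by the factor $(1+\hat c)(1+\eta)$.*

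*Proof.* The first claim follows from Theorem 3.5. For the second, both models are evaluated on the same $G+1$ strings in each iteration. ∎

Although $G$ is unbounded, unbounded concurrency is not needed. If a call can score at most $B$ strings, split each iteration into $\lceil(G+1)/B\rceil$ calls. This leaves $Q$ unchanged. It multiplies $R$ by

$$\sum_{j\ge0}\Pr(G\ge jB)=\frac1{1-\lambda^B}\le\frac1{1-e^{-B/(\gamma+1)}}.$$

### 3.5 Choosing $\gamma$

**Corollary 3.10.** *Suppose $c<\rho_0<1$ and $\rho\ge\rho_0$. Choose $\gamma+1=\sqrt{\frac{\rho_0(1-c)}{c(1-\rho_0)}}$. Then*

$$\frac TN\le\Bigl(\sqrt{c\rho_0}+\sqrt{(1-c)(1-\rho_0)}\Bigr)^2+\frac{\gamma c+1}N,$$

*and the first term is less than $1$.*

*Proof.* The condition $\rho_0>c$ ensures $\gamma>0$. We have

$$\frac{(1+\gamma(1-\rho_0))(\gamma c+1)}{\gamma+1}=c\rho_0+(1-c)(1-\rho_0)+\frac{\rho_0(1-c)}{\gamma+1}+c(1-\rho_0)(\gamma+1).$$

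The chosen $\gamma$ makes the last two terms equal, which gives the stated square. By Cauchy–Schwarz the square is less than $1$, because $\rho_0\ne c$. ∎

Table 2 evaluates the two formulas on a simple example. Block verification alone closes part of the gap shown there. Section 4.3 identifies the part that it cannot close.

**Table 2.** Independent binary tokens with $q$ uniform, $c=0.05$, $\hat c=0$ and $N\to\infty$. Formula (1) uses its best integer $\gamma$. Our bounds use Corollary 3.10 with $\rho_0=e^{-D}$. Values are rounded.

| $p$ | $\alpha$ | $e^{-D}$ | Original speed | Original operations | Our speed bound | Our operations bound |
|---|---|---|---|---|---|---|
| (0.70, 0.30) | 0.80 | 0.921 | 3.09X | 2.08X | 4.19X | 2.10X |
| (0.60, 0.40) | 0.90 | 0.980 | 4.67X | 1.82X | 7.76X | 1.59X |
| (0.55, 0.45) | 0.95 | 0.995 | 6.60X | 1.63X | 11.73X | 1.30X |

## 4. Optimality

### 4.1 A Bound for All Decoders

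**Definition 4.1.** A *decoder* is given $N$ and a full description of $q$. It learns about $p$ only through calls, each of which scores a finite nonempty list of strings. Every proper prefix of a scored string must be scored in the same call or an earlier one, as in a causal Transformer. The decoder is *exact* if, for every target $p$ on the vocabulary, it halts almost surely and outputs $N$ tokens with law $p$.

There are no further restrictions. A decoder may choose trees adaptively, keep state between calls, and postpone all output until the end. Algorithm 1 is an exact decoder.

**Lemma 4.2.** *An exact decoder almost surely scores all $N$ proper prefixes of its output. In particular, $Q\ge N$.*

*Proof.* Suppose that with positive probability it outputs $y$ without scoring $y_{<i}$. Change the target at $y_{<i}$ alone, so that $y_i$ has probability zero there. Those runs are unaffected, so the decoder outputs an impossible string with positive probability. This contradicts exactness. ∎

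The next lemma limits what a decoder can gain by selecting a path from a tree. It extends a bound of Kingman (1962) from paths to forests.

**Lemma 4.3.** *Let $F$ be a finite rooted forest with $e$ edges. Suppose each edge weight has the law of a bounded variable $\xi$ with mean $a>0$ and variance $\sigma^2$. Suppose also that the families of weights leaving different nodes are independent. Let $H\ge0$ be the largest weight of a path descending from a root, with the empty path allowed. Then*

$$E(H)\le ae+\frac{\sigma^2}{2a}.$$

*Proof.* Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and let $I=\sup_{k\ge0}\,(-\xi_1-\dots-\xi_k)$. By Hoeffding's inequality, $I$ has finite moments. Take $\xi$ independent of $I$ and put $U=I-\xi$. Separating the first step of the walk shows that $U_+$ has the same law as $I$.

We first recall Kingman's argument. We have $E((-U)_+)=E(U_+)-E(U)=a$. Therefore

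$$E(I^2)-2aE(I)+\sigma^2+a^2=E(U^2)=E(U_+^2)+E((-U)_+^2)\ge E(I^2)+a^2,$$

so $E(I)\le\sigma^2/(2a)$.

Now define $\varphi(z)=E(z-I)_+=E\max\{z,I\}-E(I)$. This function is nonnegative and $\varphi(0)=0$. For $z\ge0$,

$$E\varphi(z+\xi)=a+E\max\{z,U\}-E(I)=a+E\max\{z,U_+\}-E(I)=a+\varphi(z).$$

Let $H_v\ge0$ be the largest weight of a path descending from node $v$. Either $H_v=0$, or $H_v=\xi_{vv'}+H_{v'}$ for some child $v'$ of $v$, where $\xi_{vv'}$ is the edge weight. Hence

$$\varphi(H_v)\le\sum_{v'\text{ child of }v}\varphi(\xi_{vv'}+H_{v'}).$$

Since $\xi_{vv'}$ is independent of $H_{v'}$, this gives $E\varphi(H_v)\le\sum_{v'}\bigl(a+E\varphi(H_{v'})\bigr)$. Induction from the leaves, followed by summation over the roots, yields $E\varphi(H)\le ae$. Finally, $H\le\varphi(H)+E(I)$. ∎

**Theorem 4.4.** *Let $q$ be uniform on $V$ tokens at every string, and let $\pi$ be a nonuniform distribution on these tokens. Put*

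$$\chi^2=V\sum_x\pi(x)^2-1,\qquad g^*=V\max_x\pi(x)-1.$$

*Draw a target by letting each $p(\cdot\mid v)$ be an independent uniformly random permutation of $\pi$. Then every exact decoder satisfies*

$$\chi^2N\le g^*R+\sqrt{2\chi^2R\,(Q-N)},$$

*where $R$ and $Q$ are also averaged over the target.*

*Proof.* We may assume $Q<\infty$. Define $g_v(x)=Vp(x\mid v)-1\le g^*$. For fixed $v$ and $x$, this variable has mean $0$ and variance $\chi^2$. On the other hand, $\sum_xp(x\mid v)g_v(x)=\chi^2$ for every realization of the target. So exactness gives

$$E\sum_{i=1}^Ng_{Y_{<i}}(Y_i)=\chi^2N. \tag{6}$$

Fix $a>0$. Let call $j$ score $k_j$ strings, and let $F_j$ be the set of those scored for the first time. Make $F_j$ a forest by joining $v$ to $vx$ whenever both belong to it, and give this edge the weight $g_v(x)+a$. There are at most $k_j-1$ edges. Let $H_j$ be the largest weight of a path descending from a root, with $H_j=0$ if $F_j$ is empty.

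Condition on the decoder's random seed and on the answers to its earlier calls. These determine whether call $j$ is made, and they determine $k_j$ and $F_j$. The target distributions at the nodes of $F_j$ are still independent random permutations of $\pi$. By Lemma 4.3, the conditional mean of $H_j$ is at most $a(k_j-1)+\chi^2/(2a)$. Summing over the calls made,

$$E\sum_jH_j\le a(Q-R)+\frac{\chi^2R}{2a}. \tag{7}$$

Let $n_j$ be the number of proper prefixes of $Y$ in $F_j$. By Lemma 4.2, $\sum_jn_j=N$. No string is scored before its prefixes, so these $n_j$ strings form a path descending from a root of $F_j$.

Consider their terms in the sum in (6). The first $n_j-1$ terms correspond to edges of this path, and the last is at most $g^*$. Their total is therefore at most $H_j-a(n_j-1)+g^*$. This bound also holds when $n_j=0$. Summing over $j$ and using (6) and (7),

$$\chi^2N\le g^*R+a(Q-N)+\frac{\chi^2R}{2a}.$$

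Taking the infimum over $a>0$ proves the theorem. ∎

The term $g^*R$ accounts for the one token that each call can choose freely. To make it negligible, we take $\pi$ to lower one token's probability and raise all the others very slightly.

**Corollary 4.5.** *For $D>0$ and $0<\theta<1$, there is a distribution on $D$-close pairs under which every exact decoder satisfies*

$$r\eta\ \ge\ \frac{(1-\theta)D}{1+2D/\theta^2}\Bigl(1-\frac r\theta\Bigr)_+^2, \tag{8}$$

*where $r=R/N$ and $\eta=Q/N-1$ are averaged over the pair.*

*Proof.* In Theorem 4.4 take

$$V-1=\Bigl\lceil\frac{\theta^2}{2(1-\theta)D}\Bigr\rceil,\qquad\pi=\frac1V\Bigl(1-\theta,\ 1+\frac\theta{V-1},\ \dots,\ 1+\frac\theta{V-1}\Bigr). \tag{9}$$

Then $\chi^2=\theta^2/(V-1)$ and $g^*=\chi^2/\theta$. The choice of $V$ gives

$$\frac{(1-\theta)D}{1+2D/\theta^2}\le\frac{\chi^2}2\le(1-\theta)D.$$

For $g\ge-\theta$, Taylor's theorem gives $(1+g)\log(1+g)-g\le g^2/(2(1-\theta))$. Hence the KL divergence at every string is at most $\chi^2/(2(1-\theta))\le D$, and every pair drawn is $D$-close. Theorem 4.4 rearranges to $r\eta\ge\frac{\chi^2}2(1-r/\theta)_+^2$. ∎

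### 4.2 The Optimal Trade-off

In the next two theorems, $o_N(1)$ tends to zero as $N\to\infty$, uniformly over $D$-close pairs.

**Theorem 4.6 (optimal work).** *Let $S>1$ and $0<D<1/S$.*

*(a) Run Algorithm 1 with $\gamma=S/(1-SD)$. For all large $N$ and all $D$-close pairs, it has $R\le N/S$ and*

$$\eta\le\frac{SD}{1-SD}+o_N(1).$$

*(b) For every $N$, an exact decoder with $R\le N/S$ on all $D$-close pairs has, on one of them,*

$$\eta\ge\bigl(1-S^{-1/2}\bigr)^3\frac{SD}{1+2SD}.$$

*Proof.* (a) This $\gamma$ satisfies $(1+\gamma D)/(\gamma+1)<1/S$. Apply Theorems 3.5 and 3.7 and Corollary 3.9.

(b) Apply (8) with $\theta=S^{-1/2}$ and $r\le1/S$. Some pair has extra work at least the average. ∎

Both bounds are $(1+o(1))SD$ when $S\to\infty$ and $SD\to0$. It follows that no exact decoder scoring $\gamma+1$ strings per call can always achieve (1) with $e^{-D}$ in place of $\alpha$. That would give extra work $(\frac12+o(1))SD$.

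**Theorem 4.7 (optimal walltime).** *Fix $c\in(0,1)$ and let $D>0$ be sufficiently small.*

*(a) For a $\gamma$ depending only on $c$ and $D$, Algorithm 1 satisfies, on all $D$-close pairs,*

$$T/N\le c+2\sqrt{c(1-c)D}+D+o_N(1).$$

*(b) For every $N$, every exact decoder satisfies, on some $D$-close pair,*

$$T/N\ge c+2\sqrt{c(1-c)D}-O(D^{3/4}),$$

*where the implied constant depends only on $c$.*

*Proof.* (a) Take the $\gamma$ of Corollary 3.10 for $\rho_0=e^{-D}$. Theorem 3.7 gives $\rho\ge\rho_0-o_N(1)$. By Theorem 3.8, the bound of that corollary therefore holds up to $o_N(1)$. Now use $\rho_0\le1$ and $1-\rho_0\le D$.

(b) Use the distribution of Corollary 4.5 with $\theta=D^{1/4}$. By (3), the average of $T/N-c$ is $(1-c)r+c\eta$, and $\eta\ge0$. If $r\ge2\sqrt{cD/(1-c)}$, the first term already gives the claim. Otherwise $r/\theta=O(D^{1/4})$, so (8) gives $r\eta\ge D\,(1-O(D^{1/4}))$. Then

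$$(1-c)r+c\eta\ge2\sqrt{c(1-c)\,r\eta}\ge2\sqrt{c(1-c)D}-O(D^{3/4}).\qquad∎$$

### 4.3 Drafts of Fixed Shape

**Definition 4.8.** A *fixed-shape decoder* proceeds in iterations of the following form.

1. It chooses the shape of a finite draft tree, and declares each non-root node *sampled* or *deterministic*. This choice may depend on the past and on fresh randomness.
2. It labels the non-root nodes with tokens. Given the past, the shape and the labels of its ancestors, a sampled node's label follows $q$ and a deterministic node's label is fixed.
3. It scores the strings of the tree in one call. It then emits the string at one node, followed by one more token.

Each iteration must be lossless given the past and the shape. That is, the emitted block, continued by sampling from $p$, has the target's conditional law.

The original algorithm and block verification have this form. So do their variants that pick a new length in each iteration and verify as though that length were fixed. For the uniform drafter used below, the definition also covers trees whose siblings are sampled with or without replacement.

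**Theorem 4.9.** *Let $0<D\le1/4$ and $S\ge2$. There is a $D$-close pair on which every fixed-shape decoder satisfies*

$$T/N\ge c+\tfrac1{20}\,c(1-c)D^{1/3},\qquad\text{and}\qquad R\le N/S\ \Longrightarrow\ \eta\ge\tfrac1{40}\min\{1,\sqrt{SD}\}.$$

*For the algorithm of Leviathan et al. (2023), the same bounds hold with $D^{1/4}$ in place of $D^{1/3}$ and $S\sqrt D$ in place of $\sqrt{SD}$.*

*Proof.* Put $\varepsilon=\sqrt D$. At every string let $q=(\frac12,\frac12)$ and $p=(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$. The KL divergence per token is at most the $\chi^2$ divergence, which equals $D$. Let $t_i=\frac1{10}\min\{1,\varepsilon\sqrt i\}$.

Condition on the past and on the shape of one iteration, and let $d$ be its depth. For each $1\le i\le d$, select one node at depth $i$. The law of its string is at total variation distance at least $t_i$ from the target's law on $i$ tokens. If all nodes on its path are sampled, this is shown in Appendix A.2. Otherwise one of its tokens is a function of the preceding ones, so the string lies in a fixed set of target probability at most $3/4$.

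By losslessness, the selected string fails to be a prefix of the accepted string with probability at least $t_i$. The prefixes of the accepted string, including the empty one, are as numerous as the emitted tokens. So for every integer $k\ge1$, the expected excess of scored strings over emitted tokens is at least

$$\sum_{i=1}^dt_i\ge t_k(d+1-k).$$

An iteration emits at most $d+1$ tokens, and at least $N$ tokens are emitted in total. Summing over iterations gives

$$\eta\ge t_k(1-kr),\qquad r=R/N. \tag{10}$$

If $r\le1/S$, take $k=\lfloor S/2\rfloor\ge S/4$. Then $\eta\ge t_k/2$, which gives the bound on work.

For the walltime, (10) shows that $r\ge1/(2k)$ or $\eta\ge t_k/2$. Hence

$$T/N-c\ge\min\Bigl\{\frac{1-c}{2k},\ \frac{c\,t_k}2\Bigr\}.$$

Take $k=\lceil D^{-1/3}\rceil$.

The original algorithm fails to accept depth $i$ with probability $1-(1-\varepsilon/2)^i\ge\frac13\min\{1,i\varepsilon\}$. Repeat the argument with this lower bound as $t_i$, and take $k=\lceil D^{-1/4}\rceil$ for the walltime. ∎

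In particular, a small allowance $\eta$ of extra work buys $O(\eta^2/D)$ tokens per call with a fixed shape, as $D\to0$. With random lengths it buys about $\eta/D$.

## 5. Related Work

Two earlier works are closest to ours. Sun et al. (2025) introduced block verification and proved it optimal among verifiers in the standard decoding loop with a given draft length. Our verifier is theirs, applied to a drafter that emits a stop symbol of target probability zero. Toner et al. (2025) showed that generating a draft only with some probability can raise the acceptance rate while preserving the output distribution. To our knowledge, the guarantee (2) and its optimality are new. Both ingredients are needed: Theorem 4.9 treats block verification without random lengths, and Appendix A.3 treats random lengths without block verification.

Kim et al. (2026) express the acceptance probabilities of a single verified block along text sampled from the target. Lemma 3.2 carries that change of measure across a whole generation. Yin et al. (2024) characterize the rejections of token-level verification by total variation. Adaptive draft lengths (Huang et al., 2024) stop drafting when a rejection is predicted and leave the acceptance rule unchanged. Multi-draft methods (Sun et al., 2023; Thomas et al., 2026) spend additional work to accept more tokens.

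Other limits on speculative decoding concern large draft budgets. Kobus and Gündüz (2025) connect speedup to KL divergence through channel simulation. Pankratov and Alistarh (2026) bound the speed using branching random walks. Pan (2026) gives a first-order limit of $(\log B)/D$ tokens per call for a budget of $B$ nodes, in a model with a fresh target distribution at each prefix. Theorem 4.4 uses a random target of the same kind. It addresses the opposite regime, in which almost every scored string must be used.

## 6. Discussion

For accurate drafters, we determined the optimal worst-case trade-off between serial calls and arithmetic operations in exact decoding, and with it the optimal walltime. One chain of geometric length attains both. Adaptive trees and memory across calls cannot improve the leading constant.

The upper bounds hold for every pair of models, but the optimality statements are asymptotic and worst-case. We do not claim optimality when $SD$ is of order one or larger, or when additional branches of a tree cost nothing. Random lengths also do not help on every instance. Under greedy decoding, for example, $\rho=\alpha$ and a fixed length can be better. We report no experiments, and the size of $\rho-\alpha$ for current language models remains to be measured. The best law for the draft length on a given pair of models is also open.

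## A. Appendix

### A.1 Correctness of Algorithm 1

We prove Lemma 3.2. The first step adapts the argument of Sun et al. (2025).

**One iteration.** Write strings relative to the current prefix. For $v$ with $q(v)>0$, let $w(v)$, $u(v,x)$, $m(v)$ and $h(v)$ be the algorithm's quantities at index $|v|$ when the draft begins with $v$. They do not depend on the rest of the draft. Let

$$A(v)=\Pr\bigl(n\ge|v|\ \bigm|\ \text{the draft begins with }v\bigr).$$

A draft that begins with $v$ continues with $x$ with probability $\lambda q(x\mid v)$. The event $n<|v|$ means that no index from $|v|$ onward is marked. Hence

$$1-A(v)=(1-h(v))\Bigl(1-\lambda\sum_{x:\,q(x\mid v)>0}q(x\mid v)A(vx)\Bigr).$$

The function $w$ satisfies the same equation, because

$$\lambda\sum_{x:\,q(x\mid v)>0}q(x\mid v)w(vx)=\sum_x\min\{\lambda q(x\mid v),\,w(v)p(x\mid v)\}=w(v)-m(v)$$

and $(1-h)(1-w+m)=1-w$. Subtracting the two equations gives $\sup|A-w|\le\lambda\sup|A-w|$. Since $\lambda<1$ and both functions are bounded, $A=w$.

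Given that the draft begins with $v$, the event $n=|v|$ therefore has probability $h(v)\bigl(1-w(v)+m(v)\bigr)=m(v)$. So the block equals $vx$ with probability $\lambda^{|v|}q(v)\,u(v,x)$. It properly extends $v$ with probability $\lambda^{|v|}q(v)\,w(v)$.

Now let $y$ have length $k\ge1$ and $p(y)>0$. By (4),

$$\lambda^iq(y_{\le i})\,w_i=p(y_{\le i})\prod_{j\le i}b_j\qquad(0\le i\le k).$$

Also, $u(y_{<k},y_k)=w_{k-1}p_k(1-b_k)$ when $q(y_{<k})>0$. Consequently,

$$\Pr(\text{block}=y)=p(y)\,(1-b_k)\prod_{j<k}b_j,\qquad\Pr(\text{block properly extends }y)=p(y)\prod_{j\le k}b_j. \tag{11}$$

If either event requires a draft of $q$-probability zero, both sides of its formula vanish. So (11) holds in those cases too.

**The whole generation.** Let $\mathcal C\subseteq\{1,\dots,N\}$ be the set of positions at which a block ends. We claim that, for every prompt, every $N\ge0$, every $y$ of length $N$ with $p(y)>0$, and every $C\subseteq\{1,\dots,N\}$,

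$$\Pr(Y=y,\ \mathcal C=C)=p(y)\prod_{i\in C}(1-b_i)\prod_{i\notin C}b_i. \tag{12}$$

The case $N=0$ is trivial. For $N\ge1$ we use induction on $|C|$. If $C$ is empty, (12) is the second formula in (11).

Otherwise let $k=\min C$. The first block must equal $y_{\le k}$, and (11) gives the probability of this event. If $b_k=1$, both sides of (12) are zero. If $b_k<1$, then $w_k=1$ by (4). The recursion of Definition 3.1 after position $k$ then agrees with a fresh recursion started from the prefix $y_{\le k}$. Applying the induction hypothesis to the remaining tokens proves (12).

Summing (12) over $C$ gives $\Pr(Y=y)=p(y)$. These probabilities sum to one, so no other output occurs. Dividing (12) by $p(y)$ gives the stated conditional independence. ∎

### A.2 The Distance Between Two Coins

Let $0<\varepsilon\le1/2$. We show that $i$ fair bits and $i$ independent bits of mean $(1+\varepsilon)/2$ are at total variation distance at least $\frac1{10}\min\{1,\varepsilon\sqrt i\}$.

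Let $j=2l+1$ be the largest odd integer not exceeding $\min\{i,\varepsilon^{-2}\}$. Then $j\ge\frac13\min\{i,\varepsilon^{-2}\}$. Let $f(s)$ be the probability that a majority of $j$ independent bits of mean $s$ equal $1$. For $\frac12\le s\le\frac{1+\varepsilon}2$,

$$f'(s)=j\binom{2l}l4^{-l}\bigl(4s(1-s)\bigr)^l\ge j\cdot\frac1{\sqrt{2j}}\cdot(1-l\varepsilon^2)\ge\frac{\sqrt j}{2\sqrt2}.$$

The distance is therefore at least

$$f\Bigl(\frac{1+\varepsilon}2\Bigr)-f\Bigl(\frac12\Bigr)\ge\frac{\varepsilon\sqrt j}{4\sqrt2}\ge\frac{\min\{1,\varepsilon\sqrt i\}}{4\sqrt6},$$

and $4\sqrt6<10$. ∎

### A.3 Random Lengths with Token-Level Verification

One could keep the geometric length but verify one token at a time. Each token would be accepted with probability $\min\{1,p/(\lambda q)\}$. At the first rejection, or at the end of the draft, the last token would be drawn in proportion to $(p-\lambda q)_+$. This variant does not attain the optimal trade-off.

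Let $\gamma\ge3$, and put $\kappa=1-\lambda=1/(\gamma+1)$ and $\theta=2\kappa$. Take $q$ uniform and $p=\pi$ at every string, with $\pi$ as in (9). This pair is $D$-close, and $V\le2+\theta^2/D$.

The accepted prefix grows at each position with probability $\sum_x\min\{\lambda q(x),p(x)\}=\lambda-\kappa/V$. On average, an iteration therefore emits $1/(\kappa+\kappa/V)$ tokens and scores $1/\kappa$ strings. By the renewal theorem, as $N\to\infty$,

$$\eta\ \longrightarrow\ \frac1V\ \ge\ \frac{(\gamma+1)^2D}{2(\gamma+1)^2D+4}.$$

The extra work is thus $\Omega(\min\{1,\gamma^2D\})$, compared with at most $\gamma D$ for Algorithm 1.
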